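# The best triangulation for Finite-Element Reinforcement Learning: a sharp error bound for planar dynamics without reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate the Finite-Element Reinforcement Learning of Munos (1996), and the scheme it approximates, can be made by choosing the triangulation.

First, we prove that every planar triangulation with $N$ vertices has error at least $cN^{-1/4}(\ln N)^{-1/2}$ on some problem with Lipschitz data. The triangles may have any sizes and shapes.

Then we show that the logarithm is real. On the two-dimensional torus, a grid cut by random lines attains this order, whereas the uniform grid only attains $N^{-1/4}$. One triangulation serves all Lipschitz problems in which the speed is bounded below, the discount rate exceeds the Lipschitz constant of the dynamics, and no two velocities at a state are nearly opposite. For the learning algorithm we also assume that every Q-value is updated infinitely often. With a single control, the logarithmic gain holds on the torus of every dimension $d\ge2$.

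## 1 INTRODUCTION

Finite-Element Reinforcement Learning (FERL) stores values at the vertices of a triangulation and updates one of them when a trajectory crosses a simplex. Munos (1996) gives a convergence theorem, without a rate, for well-shaped simplexes of a common size $\delta\to0$. He ends by pointing to the number of stored values as an obstacle, and proposes non-homogeneous triangulations as a remedy. Variable resolution was developed by Munos and Moore (2002) and is still being studied (Golpashin, Clark and Conway (2026)).

For Lipschitz data, the classical error of a monotone scheme is $O(\sqrt\delta)$ (Crandall and Lions (1984)). This is $N^{-1/(2d)}$ for a grid with $N$ vertices in dimension $d$. The order is sharp on uniform grids: see Tang and Teng (1995) and Şabac (1997) for transport and conservation laws, and Cho and Kim (2026) for discounted control. Upper bounds of the same order hold for upwind finite volumes on unstructured meshes (Merlet and Vovelle (2007), Delarue and Lagoutière (2011)).

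These results leave open what the best triangulation can do. We know of no earlier lower bound for all triangulations beyond the interpolation bound $N^{-1/d}$. Nor do we know of a triangulation shown to improve on the order $N^{-1/(2d)}$ for all directions of motion at once. We give both. On the two-dimensional torus, under Hyp. 1 and Hyp. 2 below, they match: the best worst-case error has order $N^{-1/4}(\ln N)^{-1/2}$.

The closest geometric work concerns short routes in networks. Aldous and Kendall (2008) build networks from random lines, and Bhore et al. (2026) bound the size of noncrossing networks with nearly straight routes. We use the Markov chain reading of the scheme, as in Kushner (1990) and Delarue and Lagoutière (2011). Our summation over pairs of directions is modelled on Córdoba (1977).

*Section 2* defines the control problems.

*Section 3* recalls the scheme and the algorithm.

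*Section 4* states the lower bound, which is proven in appendix A.

*Section 5* constructs the triangulations and states their error bound, which is proven in appendix B.

## 2 THE CONTROL PROBLEMS

The state space $O$ is either a bounded open subset of $\mathbb R^d$ with $\mathcal C^2$ boundary, or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The state obeys $\dot x=f(x,u)$, with measurable controls in a compact set $U$. For $0<\gamma<1$, the value function is

$$V(x)=\sup_{u(\cdot)}\int_0^{t_{\rm exit}}\gamma^t\,r(x(t),u(t))\,dt .$$

We take the terminal reinforcement to be zero. On the torus $t_{\rm exit}=\infty$. Put $\rho=\ln(1/\gamma)$.

**Hyp. 1** *The functions $f$ and $r$ are continuous, and:*
- *$0<m_f\le|f|\le M_f$ and $|r|\le M_r$;*
- *$f$ and $r$ are Lipschitz in $x$, with constants $L_f<\rho$ and $L_r$.*

On the torus, Gronwall's lemma then shows that $V$ is Lipschitz with constant $L_r/(\rho-L_f)$.

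**Hyp. 2 (No reversal)** *There is $\theta_0<\pi$ such that, for all $x,u,u'$, the angle between $f(x,u)$ and $f(x,u')$ is at most $\theta_0$.*

Hyp. 2 always holds with a single control, that is, for policy evaluation. It also allows controllable systems, such as three velocities at $120^\circ$.

The letters $c$ and $C$ denote positive constants that depend only on $O$, $\gamma$ and the constants in these hypotheses.

## 3 THE SCHEME AND THE ALGORITHM

### 3.1 THE FINITE-ELEMENT SCHEME

A triangulation $\Sigma$ is a finite conforming family of nondegenerate simplexes covering $O$. On the torus it is periodic, and vertices are counted modulo $\mathbb Z^d$. Values at the vertices are extended linearly to each simplex. A vertex is *inner* if all its simplexes lie in $O$.

For a vertex $\xi\in O$ and a vector $v\ne0$, the ray from $\xi$ in direction $v$ enters a simplex and meets the face opposite to $\xi$ at

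$$\eta(\xi,v)=\xi+\tau(\xi,v)\,v .$$

The scheme of Munos (1996) defines $V^\Sigma$, which is zero at the vertices outside $O$, by

$$V^\Sigma(\xi)=\max_{u\in U}\big[\gamma^{\tau}V^\Sigma(\eta)+\tau\, r(\xi,u)\big],\tag{1}$$

where $\tau$ and $\eta$ are taken at $v=f(\xi,u)$.

### 3.2 THE LEARNING RULE

FERL keeps values $Q_n(\xi,u)$ and sets $V_n(\xi)=\max_uQ_n(\xi,u)$. Suppose that a trajectory with control $u$ enters a simplex at $x$ and leaves it at $x'$, after a time $t$, through the face opposite to $\xi$. Let $\lambda>0$ be the barycentric coordinate of $x$ for $\xi$. The update is

$$Q_{n+1}(\xi,u)=\gamma^{t/\lambda}\Big(V_n(\xi)+\frac{V_n(x')-V_n(x)}{\lambda}\Big)+\frac t\lambda\, r(x,u).\tag{2}$$

It is performed only if $\xi+(x'-x)/\lambda$ belongs to the exit face. The acceptance tests of Munos (1996) imply this condition. His rule at the boundary will play no role. We keep his assumption on exploration:

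**Hyp. 3** *When FERL is used, $U$ is finite, and every pair of an inner vertex and a control is updated infinitely often.*

An *output* is either the constant sequence $V_n=V^\Sigma$, or a sequence produced by FERL under Hyp. 3 from any initial values. Its error is

$$\mathrm{Err}=\limsup_{n\to\infty}\ \sup_{O}|V_n-V| .$$

Let $\delta_\xi$ be the largest diameter of a simplex at $\xi$. A pair $(v,r')$ is *admissible* for $(\xi,u)$ if $|v-f(\xi,u)|\le L_f\delta_\xi$ and $|r'-r(\xi,u)|\le L_r\delta_\xi$. Let $W^-$ and $W^+$ interpolate the vertex values $\liminf V_n$ and $\limsup V_n$.

**Lemma 1** *Let $\xi$ be an inner vertex with $L_f\delta_\xi\le m_f/2$, and let the output be bounded on the simplexes at $\xi$. Then, with $\tau=\tau(\xi,v)$ and $\eta=\eta(\xi,v)$:*

*(i) for every $u$, some admissible pair satisfies $W^-(\xi)\ge\gamma^\tau W^-(\eta)+\tau r'$;*

*(ii) for some $u$, some admissible pair satisfies $W^+(\xi)\le\gamma^\tau W^+(\eta)+\tau r'$.*

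*Proof.* For the scheme this is (1). For FERL, the pair $v=(x'-x)/t$, $r'=r(x,u)$ is admissible, and the right side of (2) equals $\gamma^\tau V_n(\eta)+\tau r'$. The admissible pairs form a compact set on which $\tau$ and $\eta$ are continuous.

For (i), take indices along which $V_n(\xi)\to W^-(\xi)$. Bound $V_n(\xi)$ below by the last update of $(\xi,u)$, whose index tends to infinity, and extract a convergent subsequence of pairs. For (ii), do the same along indices where $V_n(\xi)\to W^+(\xi)$ and one fixed control attains the maximum. ∎

## 4 A LOWER BOUND FOR ALL PLANAR TRIANGULATIONS

**Theorem 1 (Lower bound)** *Let $d=2$, and let $\Sigma$ be any triangulation with at most $N$ vertices, $N\ge2$. There is a unit vector $e$ with the following property. For every compact set $U$ of unit vectors containing $e$, with dynamics $f(x,u)=u$, there is a reinforcement with $M_r,L_r\le1$ for which every output satisfies*

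$$\mathrm{Err}\ \ge\ c\,N^{-1/4}(\ln N)^{-1/2}.$$

*The constant $c$ depends only on $O$ and $\gamma$.*

**Remark 1:** The choice $U=\{e\}$ gives a policy evaluation problem. Three vectors at $120^\circ$ satisfy Hyp. 2, and also the boundary hypotheses of Munos (1996). Taking the whole circle shows, for the scheme, that the bound holds for one fixed dynamics known to the designer of $\Sigma$.

**Remark 2:** The uniform grid does not attain this bound. Cut the squares of side $\delta$ of $\mathbb T^2$ along the direction $(1,1)$. Take $f=(1,-1)$ and $r=K^{-1}\cos 2\pi K(x_1+x_2)$, with $K=\lfloor\delta^{-1/2}\rfloor$. Then $V=r/\rho$ and $\tau=\delta/2$. At the vertices,

$$V^\Sigma=\frac{\tau\,r}{1-\gamma^\tau\cos2\pi K\delta}=\frac{r}{\rho+4\pi^2+o(1)} .$$

The error therefore has order $\sqrt\delta=N^{-1/4}$.

## 5 TRIANGULATIONS BUILT ON RANDOM LINES

### 5.1 PRESENTATION

Equation (1) describes a random walk on the vertices, and the error comes from its spreading across the direction of motion. On a grid of step $\delta$, the variance grows by about $\delta$ per unit of length.

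Here is the idea of the construction. Suppose that the triangulation contains a whole line at a small angle $\varphi$ to the motion. The walk cannot jump over it. After reaching the line, and until it is at distance $z$ from it, the walk gains variance at an average rate of only about $\varphi z$.

Among random lines, those at an angle of order $\varphi$ are about $\delta/\varphi$ apart. The strips in which the rate is below a target $\kappa$ thus cover a fraction of about $\kappa/\delta$ of the plane, whatever $\varphi$ is. There are about $\ln(1/\delta)$ scales of angle. Together they can cover the plane when $\kappa$ has order $\delta/\ln(1/\delta)$. Lemma 3 in appendix B makes this rigorous.

### 5.2 THE CONSTRUCTION

Let $q$ be a large integer and $\delta=q^{-5}$. The periodic line arrangement $\mathcal A_q$ consists of:
- the grid lines $x_1\in\delta\mathbb Z$ and $x_2\in\delta\mathbb Z$;
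- $q^4$ independent families $\{x: k\cdot x\in\theta+\mathbb Z\}$, where $k$ is uniform among the integer vectors with $\max(|k_1|,|k_2|)=q$, and $\theta$ is independent and uniform in $[0,1)$.

We fix an outcome satisfying Lemma 2 of appendix B. In dimension $d$, we take the preimages of these lines under the projections onto all the coordinate planes. Let $\Sigma_q$ be the barycentric subdivision of the resulting arrangement.

The unit cube meets $O(1/\delta)$ of the hyperplanes, so it contains $O(\delta^{-d})$ faces of the arrangement. Hence $\Sigma_q$ has at most $C_d\delta^{-d}$ vertices. Given $N$, we use the largest $q$ with $C_d\delta^{-d}\le N$.

**Theorem 2 (Upper bound)** *Let $O=\mathbb T^d$ with $d\ge2$, and assume Hyp. 1. Assume also either that $d=2$ and Hyp. 2 holds, or that there is a single control. Then, for $N\ge C$, every output on $\Sigma_q$ satisfies*

$$\mathrm{Err}\ \le\ C\,N^{-1/(2d)}(\ln N)^{-1/2}.$$

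*The triangulation depends only on $d$ and $N$.*

Theorem 1 with $U=\{e\}$ and Theorem 2 give our main result.

**Theorem 3 (Optimal order)** *Let $\mathcal P$ be the class of problems on $\mathbb T^2$ that satisfy Hyp. 1 and Hyp. 2 with fixed constants, where $m_f\le1\le M_f,M_r,L_r$. As $N\to\infty$,*

$$\boxed{\ \inf_{\Sigma}\ \sup_{\mathcal P}\ \|V^\Sigma-V\|_\infty\ \asymp\ N^{-1/4}(\ln N)^{-1/2}\ }$$

*where the infimum is over all triangulations with at most $N$ vertices.*

**Remark 3:** The simplexes of $\Sigma_q$ may be very thin, and the proof uses no shape condition. For FERL, Hyp. 3 remains an assumption: we do not show that curved trajectories can always supply the required crossings. The statements about the scheme do not depend on it.

## 6 CONCLUSION

In the plane, no triangulation chosen independently of the reinforcement improves the worst-case exponent $1/4$ of FERL, however graded or anisotropic it is. On the torus, under Hyp. 1 and Hyp. 2, the best triangulation improves the scheme over the uniform grid by a factor of order exactly $\sqrt{\ln N}$. This gain is asymptotic, and our constants are large.

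Two cases are left open. For planar dynamics with reversal the lower bound holds, but we do not know whether it is attained. For $d\ge3$ we have no matching lower bound.

## A APPENDIX: PROOF OF THE LOWER BOUND

We use value functions with sharp valleys along the direction of motion. An accurate output must have nearly straight valleys too. Averaged over directions, these valleys pass near most points. Since they lie on edges, and edges cannot cross, there must be a vertex near most points.

### A.1 THE TEST PROBLEMS

Let $K$ be a large integer. Consider two families of unit vectors $e$, with polar angles $j/(4K)$ and $\pi/2+j/(4K)$, for $1\le j\le K$. Let $e^\perp$ be $e$ turned by $\pi/2$, and let $\psi(t)=\operatorname{dist}(t,\mathbb Z)$.

Write $B_a$ for the closed disc of radius $a$ about the origin. After a translation, $O$ contains some $B_{5a}$. Fix a smooth $\chi\ge0$, supported in $B_5$ and equal to $1$ on $B_4$. For each $e$, set

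$$V(x)=\frac{c_0}{K}\,\chi(x/a)\,\psi(Ke^\perp\!\cdot x/a),\qquad r(x,u)=\rho V(x)-\partial_eV(x)-\tfrac14|u-e| .$$

The derivative $\partial_e$ falls only on $\chi$. So for small $c_0$, independent of $K$, we have $M_r,L_r\le1$ and $\operatorname{Lip}V\le1/4$. Also $|r(x,e)|\le C/K$.

Along any trajectory, $\frac d{dt}(\gamma^tV)+\gamma^tr\le0$ almost everywhere, with equality for $u\equiv e$. Hence $V$ is the value function.

Suppose that each of the $2K$ directions has a set $U$ and an output with $\mathrm{Err}\le c_0/(100K)$. We shall prove, for $K\ge C$, that

$$N\ge cK^4/(\ln K)^2.\tag{3}$$

This is false for $K=\lceil C_1N^{1/4}(\ln N)^{1/2}\rceil$ with $C_1$ large, so Theorem 1 will follow.

Dilate the coordinates so that $a=1$, and put $s=e\cdot x$, $y=e^\perp\cdot x$. For large $n$, the function $KV_n/c_0$ is within $1/50$ of $\psi(Ky)$ on $B_4$. No affine function is that close to $\psi$ on an interval of length $2$. Using two orthogonal directions, we see that the triangles meeting $B_3$ have diameter at most $C/K$, and so lie in $B_4$.

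On these triangles the interpolant of $\psi(Ky)$ is within $2/50$ of $\psi(Ky)$. Therefore $W=KW^-/c_0$ satisfies

$$|W-\psi(Ky)|\le\tfrac1{16}\ \text{ on }B_3,\qquad \partial_eW(\xi)\le b\ \text{ at every vertex }\xi\in B_3.\tag{4}$$

Here $\partial_e$ is the one-sided derivative, and $b\ge0$ is a constant. The second bound is Lemma 1(i) for $u=e$. Indeed $v=e$ because $L_f=0$, and $\tau$, $W^-(\xi)$ and $r'$ are all $O(1/K)$.

### A.2 SOME PROPERTIES OF THE VALLEYS

#### A.2.1 A valley rises slowly

Fix $e$ and an integer $i$ with $|i|\le3K/2$. For $|p|\le1/4$ and $|s|\le5/2$, define

$$F_p=W-p\,(Ky-i),\qquad m(s,p)=\min_{|Ky-i|\le1/2}F_p(s,y).$$

All these points lie in $B_3$. By (4), $F_p\ge\frac34|Ky-i|-\frac1{16}$, and $F_p\le\frac1{16}$ where $Ky=i$. Hence $|m|\le1/16$, and every minimizer has $|Ky-i|\le1/6$.

The function $m(\cdot,p)$ is continuous and piecewise affine. At a given $s$, take the minimizer with the largest $y$. There are two cases.
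- It is a vertex. Then the right slope of $m$ is at most $b$, by (4).
- It lies inside an edge not parallel to $e^\perp$. Following this edge gives an affine function that touches $m$ from above. So the right slope is at most the left slope.

Consequently, if the slope exceeds $b+1$ somewhere, it does so everywhere to the left. Since $|m|\le1/16$, this gives

$$\partial_sm\le b+1\quad\text{on }I=[-3/2,3/2].\tag{5}$$

#### A.2.2 A valley seldom falls fast

We use the rising sun argument of F. Riesz. For a large constant $\Lambda\ge b+1$ and $s\in I$, let

$$\tilde m(s,p)=\min_{s'\in I}\big[m(s',p)+\Lambda|s-s'|\big].$$

This function is $\Lambda$-Lipschitz in $s$, and $-1/16\le\tilde m\le m$. It is concave and $\frac16$-Lipschitz in $p$.

By (5), the minimum may be restricted to $s'\ge s$. So $\partial_s\tilde m=-\Lambda$ where $\tilde m<m$, and $\partial_s\tilde m\le b+1$ almost everywhere else. Integrating over $I$, we get

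$$\big|\{s\in I:\tilde m(s,p)<m(s,p)\}\big|\le C/\Lambda.\tag{6}$$

Where the derivative exists, define $y_i(s,p)$ by $Ky_i-i=-\partial_p\tilde m(s,p)$. Call $(s,p)$ *exact* if, in addition, $\tilde m(s,p)=m(s,p)$.

For an exact pair, any minimizer $y$ gives an affine function $p'\mapsto F_{p'}(s,y)$ that touches $\tilde m(s,\cdot)$ from above at $p$. Hence $y_i(s,p)$ is the unique minimizer, and the point $(s,y_i(s,p))$ lies on an edge.

### A.3 THE VALLEYS PASS NEAR MOST POINTS

Define a measure $\mu$ by

$$\int g\,d\mu=\frac2K\sum_i\int_I\int_{-1/4}^{1/4}g\big(s,y_i(s,p)\big)\,dp\,ds .$$

Its mass is at most $C$. By (6), the pairs that are not exact contribute at most $C/\Lambda$.

We write $\mu$ as a derivative. Let

$$\Phi_i(s,y)=\max_{|p|\le1/4}\big[p(Ky-i)+\tilde m(s,p)\big],\qquad P=\frac iK+\frac2{K^2}\,\partial_y\Phi_i\quad\text{for }|Ky-i|<\tfrac56 .$$

Thus $P=(i+2p^*)/K$, where $p^*$ is the maximizer. This equals $(i\pm\frac12)/K$ when $\pm(Ky-i)>\frac16$, so the definitions agree on overlaps. As a function of $y$, $p^*$ is the inverse of the monotone map $p\mapsto y_i(s,p)$. Hence

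$$\partial_yP=\mu,\qquad |P-y|\le 1/K .$$

Set

$$h=\frac{\Lambda^2\ln K}{K^2},\qquad \sigma=\frac{\Lambda}{K^2h}=\frac1{\Lambda\ln K},$$

and take $K$ so large that $h\le1/(6K)$. Let $\phi\ge0$ be a standard radial mollifier of radius $h$. Put $\bar P=P*\phi$ and $\nu=\mu*\phi$.

A disc of radius $h$ centred in $B_1$ lies in the range of one formula for $P$. At its centre, $\partial_s\bar P=2K^{-2}(\partial_s\Phi_i)*(\partial_y\phi)$, and $|\partial_s\Phi_i|\le\Lambda$. So on $B_1$,

$$\nabla\bar P=\beta e+\nu e^\perp,\qquad|\beta|\le C\sigma,\qquad0\le\nu\le\frac C{Kh},\qquad|\bar P-y|\le\frac1K .$$

Fix a smooth $\zeta\ge0$, supported in $B_1$ and equal to $1$ on $B_{1/2}$. Integration by parts gives $\int\zeta\nu=\int\zeta+O(1/K)$.

Now take a second direction $e'$, at an angle $\alpha\neq0$ from $e$, and mark its objects with a prime. Integrating the Jacobian by parts, first in $\bar P-y$ and then in $\bar P'-y'$, and using $\int_{B_1}|\nabla\bar P'|\le C$, we obtain

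$$\int\zeta\det(\nabla\bar P,\nabla\bar P')=\sin\alpha\int\zeta+O(1/K).$$

On the other hand,

$$\det(\nabla\bar P,\nabla\bar P')=(\nu\nu'+\beta\beta')\sin\alpha+(\beta\nu'-\nu\beta')\cos\alpha .$$

Since $\nu$ and $\nu'$ have bounded integrals, it follows that

$$\Big|\int\zeta(\nu-1)(\nu'-1)\Big|\le\frac{C(\sigma+1/K)}{|\sin\alpha|}.\tag{7}$$

For $e'=e$ the same integral is at most $C/(Kh)$.

Let $\bar\nu$ be the average of $\nu$ over one family. Within a family, $|\sin\alpha|\ge c|j-j'|/K$. Summing (7) gives

$$\int\zeta(\bar\nu-1)^2\le\frac C{K^2h}+C\Big(\sigma+\frac1K\Big)\ln K\le\frac C\Lambda+\frac{C\ln K}K .$$

Let $\bar\nu_{\rm ex}$ be the part of $\bar\nu$ due to exact pairs, so that $\int(\bar\nu-\bar\nu_{\rm ex})\le C/\Lambda$. Fix $\Lambda$ large, and then take $K$ large. By the inequalities of Chebyshev and Markov, on at least half of the area of $B_{1/2}$,

$$\bar\nu_{\rm ex}\ge1/4\quad\text{for both families.}\tag{8}$$

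### A.4 PROOF OF THE THEOREM

Let $z\in B_{1/2}$, and suppose that no vertex lies within $100h$ of $z$. We show that (8) fails at $z$.

The edges that meet the disc $B(z,h)$ do not cross in $B(z,100h)$. So the sine of the angle between any two of them is at most $1/50$. Any one of them makes an angle of at least $\pi/4$ with a coordinate axis. Hence, for one of the two families, all these edges make an angle greater than $1/2$ with every line $\mathbb Re$. Fix $e$ in that family. Along these edges, $|ds|\le2|dy|$.

Let $(s,p)$ and $(s,p')$ be exact, for the same $i$ and with $p<p'$, and suppose that both minimizers lie in $B(z,h)$. Move along the edge through the first minimizer, changing $y$ by $t$ with $|t|\le2h$. Since $F_p\ge m\ge\tilde m$, and likewise for $p'$, we have there

$$F_p\ge\tilde m(s,p)-2\Lambda|t|,\qquad F_{p'}\ge\tilde m(s,p')-2\Lambda|t| .$$

The function $F_p$ is affine in $t$ and equals $\tilde m(s,p)$ at $t=0$. So also $F_p\le\tilde m(s,p)+2\Lambda|t|$. The symmetric statements hold on the edge through the second minimizer.

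Let $x$ be the point $t=2h$ of the first edge, and $x'$ the point $t=-2h$ of the second. Then $y(x)-y(x')\ge2h$, and

$$(p'-p)K\big(y(x)-y(x')\big)=F_p(x)-F_{p'}(x)+F_{p'}(x')-F_p(x')\le16\Lambda h .$$

Thus $p'-p\le8\Lambda/K$.

Only one index $i$ contributes to $B(z,h)$. The exact part of $\mu$ therefore gives this disc a mass of at most $(2/K)(2h)(8\Lambda/K)$. It follows that $\bar\nu_{\rm ex}(z)\le C\sigma<1/4$ for this family.

So the discs of radius $100h$ about the vertices cover half of $B_{1/2}$. This gives $Nh^2\ge c$, which is (3). ∎

## B APPENDIX: PROOF OF THE UPPER BOUND

Throughout, $q$ is large and

$$\varepsilon=\sqrt{\delta/\ln(1/\delta)} .$$

We must prove that $\mathrm{Err}\le C\varepsilon$. Section B.1 chooses the lines, section B.2 bounds the spreading of a walk, and section B.3 deduces the error bound.

### B.1 THE CHOICE OF THE LINES

Let $L$ be the largest even integer with $4^L\le q^{1/4}$, and let $\varphi_l=4^{-l}q^{-1/4}$. Then $L\asymp\ln(1/\delta)$ and $\varphi_L\ge\delta^{1/10}$.

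Given a unit vector $e$, say that the level $l\in\{1,\dots,L\}$ is *good* at $x$ if some line of $\mathcal A_q$ has a signed distance function $Z$ with

$$\varphi_l\le-e\cdot\nabla Z\le2\varphi_l,\qquad0\le Z(x)\le G\delta/\varphi_l.\tag{9}$$

**Lemma 2** *There is an absolute constant $G\ge3$ such that, for large $q$, the following holds with positive probability. For every $x$ and every $e$, at least $L/2$ levels are good.*

*Proof.* Take a $\delta$-net of the pairs $(x,e)$, with $x\in\mathbb T^2$. It has $O(\delta^{-3})$ elements. It suffices to prove the claim on the net, with both intervals in (9) replaced by their middle thirds.

Fix a point of the net. One random family has a suitable direction for level $l$ with probability at least $c\varphi_l$, because $q\varphi_l\ge\sqrt q$. Its lines have spacing of order $1/q$, which is much larger than $G\delta/\varphi_l$. So it also has a suitable offset with conditional probability at least $cqG\delta/\varphi_l$. It therefore serves level $l$ with probability at least $cGq^{-4}$.

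For different levels these events are disjoint. The probability that none of the $q^4$ families serves any level in a given set of $L/2$ levels is thus at most $\exp(-cGL/2)$. The total probability of failure is at most $C\delta^{-3}2^L\exp(-cGL/2)$, which is less than $1$ for large $G$. ∎

### B.2 THE SPREADING OF A WALK

An adapted sequence $X_j$ in $\mathbb R^2$ is *compatible* if $X_j$ and $X_{j+1}$ lie in a common closed cell of $\mathcal A_q$, and this cell is known at time $j$. Write $\Delta_j=X_{j+1}-X_j$ and $w_j=\mathbb E_j\Delta_j$, where $\mathbb E_j$ is the conditional expectation at time $j$.

For a unit vector $e$ and a stopping time $J$, define

$$S=\sum_{j<J}|w_j|,\qquad\Omega=\sum_{j<J}\big|w_j-|w_j|e\big|,\qquad Y=\sum_{j<J}(e^\perp\!\cdot\Delta_j)^2 .$$

These measure the length of the drift, its deviation from $e$, and the transverse spreading.

**Lemma 3** *For every compatible sequence, every $e$ and every $J$,*

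$$\mathbb E\sum_{j<J}|\Delta_j|^2\le2\delta\,\mathbb ES+\delta^2,\tag{10}$$

$$\mathbb EY\le C\varepsilon^2\,\mathbb ES+\varepsilon^{3/2}\,\mathbb E\Omega+\varepsilon^{7/2}.\tag{11}$$

*Proof.* By monotone convergence we may assume that $J$ is bounded.

Let $\Psi(x)=\delta^2\sum_{a=1,2}\{x_a/\delta\}(1-\{x_a/\delta\})$, where braces denote fractional parts. Then $0\le\Psi\le\delta^2$. On each closed grid square, $\Psi$ is a quadratic with Hessian $-2\,\mathrm{Id}$ and $|\nabla\Psi|\le2\delta$. Hence

$$|\Delta_j|^2=\nabla\Psi(X_j)\cdot\Delta_j-\Psi(X_{j+1})+\Psi(X_j),$$

with the gradient taken in the square of step $j$. Summing and taking expectations gives (10).

For (11), put $A=4096\,G$ and, for $0\le i,l\le L$,

$$\kappa_i=\frac{A\delta}{i+1},\qquad\Gamma_l=\frac{2A\delta}{\varphi_l},\qquad B_{l,i}=\frac{\kappa_i^2}{512\,\varphi_l^2}.$$

We prove the following by induction on $l$.

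> **Claim $(l,i)$.** If at least $i$ of the levels $1,\dots,l$ are good at $X_j$ for every $j<J$, then $\mathbb E(Y-\kappa_iS-\Gamma_l\Omega)\le B_{l,i}$.

For $i=0$ this follows from (10). For $l=0$ and $i\ge1$, the assumption forces $J=0$. A compatible sequence restarted at a stopping time is still compatible, so each claim also holds conditionally between two stopping times.

Let $l,i\ge1$, and drop these indices from $\varphi$, $\kappa$, $\Gamma$ and $B$. We have

$$\kappa_{i-1}-\kappa\le\frac{2\kappa^2}{A\delta},\qquad\Gamma_{l-1}=\frac\Gamma4,\qquad B_{l-1,i}\le B_{l-1,i-1}\le\frac B4 .$$

Put $z=\kappa/(64\varphi)$, so that $B=8z^2$. Since $\varphi\le q^{-1/4}$ and $\kappa\ge\delta/(L+1)$, for large $q$ we have

$$z\ge2\delta,\qquad36\varphi^2\delta\le\kappa/2,\qquad18\varphi^2\delta^2\le B/4 .$$

Cut the sequence into cycles of three phases, all stopped at $J$. Within a phase, sums run over that phase and expectations are conditional on its start. Call $\mathbb E(Y-\kappa S-\Gamma\Omega)$ the *excess* of the phase.

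*Phase 1: wait until level $l$ is good.* During this phase at least $i$ of the lower levels are good. By Claim $(l-1,i)$, the excess is at most $B/4$.

*Phase 2: choose a line satisfying (9), and wait until $Z=0$.* By compatibility, $Z$ stays nonnegative. Its drift at step $j$ is at most $-\varphi|w_j|+\big|w_j-|w_j|e\big|$. Hence

$$\varphi\,\mathbb ES\le G\delta/\varphi+\mathbb E\Omega .$$

By Claim $(l-1,i-1)$, the excess is at most

$$(\kappa_{i-1}-\kappa)\Big(\frac{G\delta}{\varphi^2}+\frac{\mathbb E\Omega}\varphi\Big)-\frac34\Gamma\,\mathbb E\Omega+\frac B4\ \le\ \frac B2 .$$

*Phase 3: start from $Z=0$, and wait until $|Z|\ge z$.* Let $M=2\varphi\,\mathbb ES+\mathbb E\Omega$, which bounds $\mathbb E\sum|\nabla Z\cdot w_j|$. The function $|Z|$ is affine on every cell, so $\mathbb E|Z_{\rm end}|\le M$. The probability $\pi_3$ of completing the phase therefore satisfies $z\pi_3\le M$.

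Since $|Z_{\rm end}|\le2z$, we also have

$$\mathbb E\sum(\nabla Z\cdot\Delta_j)^2=\mathbb EZ_{\rm end}^2-2\,\mathbb E\sum Z(X_j)\,\nabla Z\cdot w_j\le4zM .$$

One of $\pm\nabla Z$ is within $3\varphi$ of $e^\perp$. Using (10), we get

$$\mathbb EY\le8zM+18\varphi^2(2\delta\,\mathbb ES+\delta^2)\le8zM+\frac\kappa2\,\mathbb ES+\frac B4 .$$

Now $\frac\kappa2\mathbb ES=16z(M-\mathbb E\Omega)$ and $16z\le\Gamma$. So the excess is at most $B/4-8zM\le B/4-B\pi_3$.

Altogether, each cycle contributes at most

$$B\,\mathbb P(\text{it begins})-B\,\mathbb P(\text{it is completed}).$$

A cycle begins only if the previous one is completed, and a completed cycle contains at least one step. So the sum is finite and telescopes to at most $B$. This proves the claim.

By Lemma 2, Claim $(L,L/2)$ applies to every compatible sequence. For large $q$,

$$\kappa_{L/2}\le C\varepsilon^2,\qquad\Gamma_L\le2A\delta^{9/10}\le\varepsilon^{3/2},\qquad B_{L,L/2}\le A^2\delta^{9/5}\le\varepsilon^{7/2}.$$

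This gives (11). ∎

### B.3 THE ERROR OF THE SCHEME AND OF FERL

#### B.3.1 The walk

On $\Sigma_q$, every admissible pair has $m_f/2\le|v|\le2M_f$. So $\tau\le C\delta$, and $\tau$ has a positive lower bound that depends on $\Sigma_q$. Since $\tau\le C(1-\gamma^\tau)$, every output is bounded. Thus Lemma 1 applies at every vertex.

At a vertex $X_j$, choose a control $u_j$ and an admissible pair $(v_j,r_j)$. Draw the next vertex $X_{j+1}$ with the barycentric coordinates of $\eta(X_j,v_j)$ as probabilities. Put $\tau_j=\tau(X_j,v_j)$ and $t_j=\tau_0+\dots+\tau_{j-1}$.

Then $\mathbb E_j\Delta_j=\tau_jv_j$, and $\mathbb E_jW(X_{j+1})=W(\eta)$ for every piecewise linear $W$. We regard the walk as moving in $\mathbb R^d$. Its projection onto each coordinate plane is compatible.

#### B.3.2 Majoration of $V-W^-$

This part holds for every $d\ge2$ and does not use Hyp. 2. We double the variables, as in Crandall and Lions (1984). Let $(\xi_0,y_0)$ maximize

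$$V(y)-W^-(\xi)-\frac{|\xi-y|^2}{2\varepsilon}$$

over vertices $\xi$ and points $y$. Then $|\xi_0-y_0|\le C\varepsilon$. It suffices to show that $\Theta=V(y_0)-W^-(\xi_0)$ is at most $C\varepsilon$.

Apply dynamic programming over a time $\varepsilon$, freeze $f$ and $r$ at $y_0$, and use Carathéodory's theorem. This gives $d+2$ controls $u^i$ and durations $h_i\ge0$, of sum $\varepsilon$, such that

$$V(y_0)\le\gamma^\varepsilon V(y_1)+\sum h_ir^i+C\varepsilon^2,\qquad y_1=y_0+\sum h_if^i,\tag{12}$$

where $f^i=f(y_0,u^i)$ and $r^i=r(y_0,u^i)$.

Run the walk from $\xi_0$ in $d+2$ stages. In stage $i$, use the control $u^i$ and the pairs of Lemma 1(i). Since (11) controls only the transverse spreading, we end each stage according to position.

Let the stage start at $\xi$, and write $f=f^i$. Let $f_a$ be a coordinate of $f$ of largest modulus; by symmetry, suppose that $f_a>0$. For $b\ne a$, let $e_b^\perp$ be a unit vector of the $(a,b)$-plane orthogonal to $f$.

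Round the target $\xi_a+h_if_a$ at random, without bias, to one of its two neighbours $\ell$ in the set $\{\xi_a\}\cup(\delta\mathbb Z\cap(\xi_a,\infty))$. End the stage when the $a$-th coordinate equals $\ell$, or when $|e_b^\perp\cdot(X_j-\xi)|\ge\varepsilon$ for some $b$.

Within $C\varepsilon$ of $y_0$ we have $v_j=f+O(\varepsilon)$, whose $a$-th coordinate is at least $c$. So the walk cannot cross a grid hyperplane $x_a\in\delta\mathbb Z$ backwards. It cannot jump over $\ell$ either. Hence it stays within $C\varepsilon$ of $\xi$.

By the drift of the $a$-th coordinate, the expected remaining duration is always at most $C\varepsilon$. The duration $t^i$ of the stage thus satisfies $\mathbb Et^i\le C\varepsilon$ and $\mathbb E(t^i)^2\le C\varepsilon^2$.

Let $\zeta^i=X_{\rm end}-\xi-h_if$. Apply (11) in the $(a,b)$-plane, with $e$ along the projection of $f$. Here $\mathbb ES\le C\varepsilon$ and $\mathbb E\Omega\le C\varepsilon^2$, so

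$$\mathbb E(e_b^\perp\!\cdot\zeta^i)^2\le\mathbb EY+2\varepsilon\,\mathbb E\Omega\le C\varepsilon^3 .$$

The second way of ending the stage therefore has probability at most $C\varepsilon$. Outside that event, $\zeta_a^i$ equals the rounding error, which has mean zero and modulus at most $\delta$. Hence $\mathbb E\zeta^i_a=O(\varepsilon^2)$ and $\mathbb E|\zeta^i|^2\le C\varepsilon^3$.

We also have $\mathbb E\zeta^i=(\mathbb Et^i-h_i)f+O(\varepsilon^2)$. Its $a$-th coordinate determines $\mathbb Et^i$, and we obtain

$$\mathbb Et^i=h_i+O(\varepsilon^2),\qquad|\mathbb E\zeta^i|\le C\varepsilon^2,\qquad\mathbb E|\zeta^i|^2\le C\varepsilon^3.\tag{13}$$

Let $X$ be the final vertex and $t=\sum t^i$. Then $\mathbb E\gamma^t=\gamma^\varepsilon+O(\varepsilon^2)$. Iterating Lemma 1(i) gives

$$W^-(\xi_0)\ge\mathbb E\big[\gamma^tW^-(X)\big]+\sum h_ir^i-C\varepsilon^2.\tag{14}$$

By the maximality of $(\xi_0,y_0)$,

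$$W^-(X)\ge V(y_1)-\Theta-\Xi,\qquad\Xi=\frac{|X-y_1|^2-|\xi_0-y_0|^2}{2\varepsilon}.$$

Now $X-y_1=\xi_0-y_0+\sum\zeta^i$. So $|\Xi|\le C\varepsilon$, and (13) gives $\mathbb E\Xi\le C\varepsilon^2$. Hence $\mathbb E[\gamma^t\Xi]\le C\varepsilon^2$.

Substituting into (14) and comparing with (12) yields $\Theta\,(1-\mathbb E\gamma^t)\le C\varepsilon^2$. Thus $\Theta\le C\varepsilon$.

#### B.3.3 Majoration of $W^+-V$

With a single control, $-W^+$ satisfies Lemma 1(i) for the reinforcement $-r$, whose value function is $-V$. Section B.3.2 then gives $W^+-V\le C\varepsilon$ at the vertices.

Assume now that $d=2$ and that Hyp. 2 holds. Let $V_\varepsilon$ be $V$ mollified at scale $\varepsilon$. Then $|V_\varepsilon-V|\le C\varepsilon$, and $|D^kV_\varepsilon|\le C\varepsilon^{1-k}$ for $k=1,2,3$. Define

$$g(x,u)=\rho V_\varepsilon(x)-f(x,u)\cdot\nabla V_\varepsilon(x)-r(x,u).$$

We first show that a nearly optimal control moves in a direction of small curvature. The argument is that of the inequality of Glaeser (1963).

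Dynamic programming gives $f\cdot\nabla V+r\le\rho V$ almost everywhere. Averaging this, we have for $|h|\le\varepsilon$

$$f(x,u)\cdot\nabla V_\varepsilon(x+h)+r(x,u)\le\rho V_\varepsilon(x)+C\varepsilon .$$

By Taylor's formula, $h\cdot D^2V_\varepsilon f\le g+C\varepsilon+C|h|^2/\varepsilon^2$. Choosing $h$ to be a small constant multiple of $\varepsilon^2D^2V_\varepsilon f$ gives

$$g(x,u)\ge c\,\big|\varepsilon D^2V_\varepsilon(x)f(x,u)\big|^2-C\varepsilon.\tag{15}$$

Let $\xi_0$ maximize $W^+-V_\varepsilon$ over the vertices. Call the maximum $\Theta$; we may assume that $\Theta\ge0$. Run the walk from $\xi_0$ with the controls and pairs of Lemma 1(ii). Stop at the first index $J$ with $t_J\ge\varepsilon^{3/2}$ or $|X_J-\xi_0|\ge\varepsilon^{3/2}$. Put $\bar t=\mathbb Et_J$. All sums below are over $j<J$.

Split the walk into its drift and its martingale part. Then (10) gives $\mathbb E|X_J-\xi_0|\le C(\bar t+\delta)$. Since $\delta=o(\varepsilon^{3/2})$, we conclude that

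$$\bar t\ge c\,\varepsilon^{3/2},\qquad\mathbb E\sum|\Delta_j|^2\le C\delta\,\bar t.\tag{16}$$

Set

$$H=\varepsilon D^2V_\varepsilon(\xi_0),\qquad a_j=|Hf(\xi_0,u_j)|,$$

$$\iota_j=\mathbb E_j\big[V_\varepsilon(X_{j+1})-V_\varepsilon(X_j)-\nabla V_\varepsilon(X_j)\cdot\Delta_j\big].$$

Along the walk, $\varepsilon D^2V_\varepsilon=H+O(\sqrt\varepsilon)$. So (15) gives $g(X_j,u_j)\ge ca_j^2-C\varepsilon$. Together with Lemma 1(ii), this yields

$$(W^+-V_\varepsilon)(X_j)\le\gamma^{\tau_j}\,\mathbb E_j(W^+-V_\varepsilon)(X_{j+1})+|\iota_j|-c\tau_ja_j^2+C\varepsilon\tau_j .$$

Multiply by $\gamma^{t_j}\in[\frac12,1]$ and sum. We get

$$\frac\rho2\,\Theta\,\bar t\le\mathbb E\sum\big(|\iota_j|-c\tau_ja_j^2\big)+C\varepsilon\bar t.\tag{17}$$

By Taylor's formula and (16),

$$\mathbb E\sum|\iota_j|\le\frac1{2\varepsilon}\,\mathbb E\sum|\Delta_j\cdot H\Delta_j|+C\varepsilon\bar t.\tag{18}$$

Among the directions of the velocities $f(\xi_0,u)$, choose a unit vector $e$ minimizing $|He|$. Put $\omega=|e^\perp\cdot He^\perp|\le C$. For $f=f(\xi_0,u_j)$ we have $|He|\,|f|\le a_j$. Expanding $e^\perp\cdot Hf$ then gives $\omega|e^\perp\cdot f|\le2a_j$.

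By Hyp. 2,

$$\big|f-|f|e\big|\le\frac{|e^\perp\cdot f|}{\cos(\theta_0/2)} .$$

This is the only use of that hypothesis. Since $v_j=f+O(\varepsilon^{3/2})$, it follows that

$$\omega\,\Omega\le C\sum\tau_j(a_j+\varepsilon^{3/2}).$$

Next, $|\Delta\cdot H\Delta|\le\omega(e^\perp\cdot\Delta)^2+3|He|\,|\Delta|^2$. We bound the first term with (11), noting that $\varepsilon^{7/2}\le C\varepsilon^2\bar t$ by (16). We bound the second with (16) and $|He|\le Ca_j$. The result is

$$\mathbb E\sum|\Delta_j\cdot H\Delta_j|\le C\varepsilon^2\bar t+C\varepsilon^{3/2}\,\mathbb E\sum\tau_ja_j .$$

Inserting this into (18) and (17), we obtain

$$\frac\rho2\,\Theta\,\bar t\le C\varepsilon\bar t+\mathbb E\sum\tau_j\big(C\sqrt\varepsilon\,a_j-ca_j^2\big)\le C\varepsilon\bar t .$$

Hence $\Theta\le C\varepsilon$.

#### B.3.4 Proof of the theorem

At every vertex we now have $V-C\varepsilon\le W^-\le W^+\le V+C\varepsilon$. There are finitely many vertices, $V$ is Lipschitz, and the simplexes have diameter $O(\delta)$. So $\mathrm{Err}\le C\varepsilon$. Since $\delta\asymp N^{-1/d}$, this is Theorem 2. ∎

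## References

Aldous, D. J. and Kendall, W. S.: 2008, Short-length routes in low-cost networks via Poisson line patterns, *Advances in Applied Probability* **40**, 1–21.

Bhore, S., Kisfaludi-Bak, S., Milenković, L., Tóth, C. D., Węgrzycki, K. and Wong, S.: 2026, Euclidean noncrossing Steiner spanners of nearly optimal sparsity, arXiv:2602.17801.

Cho, N. and Kim, Y.: 2026, Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: a viscosity approach, arXiv:2604.10191.

Córdoba, A.: 1977, The Kakeya maximal function and the spherical summation multipliers, *American Journal of Mathematics* **99**, 1–22.

Crandall, M. G. and Lions, P.-L.: 1984, Two approximations of solutions of Hamilton–Jacobi equations, *Mathematics of Computation* **43**, 1–19.

Delarue, F. and Lagoutière, F.: 2011, Probabilistic analysis of the upwind scheme for transport equations, *Archive for Rational Mechanics and Analysis* **199**, 229–268.

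Glaeser, G.: 1963, Racine carrée d'une fonction différentiable, *Annales de l'Institut Fourier* **13**(2), 203–210.

Golpashin, A. E., Clark, M. T. and Conway, B. A.: 2026, Adaptive grid refinement for optimal feedback control, arXiv:2610.29368.

Kushner, H. J.: 1990, Numerical methods for stochastic control problems in continuous time, *SIAM Journal on Control and Optimization* **28**, 999–1048.

Merlet, B. and Vovelle, J.: 2007, Error estimate for finite volume scheme, *Numerische Mathematik* **106**, 129–155.

Munos, R.: 1996, A convergent reinforcement learning algorithm in the continuous case: the finite-element reinforcement learning, *Proceedings of the Thirteenth International Conference on Machine Learning*.

Munos, R. and Moore, A.: 2002, Variable resolution discretization in optimal control, *Machine Learning* **49**, 291–323.

Şabac, F.: 1997, The optimal convergence rate of monotone finite difference methods for hyperbolic conservation laws, *SIAM Journal on Numerical Analysis* **34**, 2306–2318.

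Tang, T. and Teng, Z.-H.: 1995, The sharpness of Kuznetsov's $O(\sqrt{\Delta x})$ $L^1$-error estimate for monotone difference schemes, *Mathematics of Computation* **64**, 581–589.
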